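\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\theta}{\vartheta}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title[FDE Z-scores: a short proof]{Free Deterministic Equivalent Z-scores of\\
Compound Wishart Models:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compound Wishart matrices, free deterministic equivalents, cumulants,
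central limit theorem, 2D ARMA model}

\begin{abstract}
We give a short, self-contained proof of Hayase's central limit theorem for the
free deterministic equivalent Z-scores of real compound Wishart models. Besides
Wick's formula and the method of moments, it uses only the fact that a connected
graph with $m$ edges has at most $m+1$ vertices, and elementary inequalities
between power sums.

No operator norm enters the argument. As a result, the growth condition in the
original theorem can be dropped, together with all conditions on the size and
the rank of the parameter matrix.
\end{abstract}

\maketitle

\section{Introduction}

Traces of powers of sample covariance matrices are among the basic test
statistics that random matrix theory offers. To use one of them, we need a
computable mean, a computable variance, and a normal approximation. Hayase
\cite{Hay} obtained all three for compound Wishart models by means of free
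deterministic equivalents. The purpose of this paper is to simplify the proof of
his main theorem.

\subsection{Compound Wishart matrices}
The following weighted version of the Wishart matrix goes back to Speicher
\cite{Spe}.

\begin{defn}
A \emph{parameter with $n$ columns} is a pair $\theta=(d/n,D)$, where $d,n\in\N$
and $D$ is a nonzero, real symmetric, positive semidefinite $d\times d$ matrix.
Its \emph{compound Wishart matrix} is
\[
W_\theta:=Z^TDZ,
\]
where $Z$ is a $d\times n$ matrix of independent centered normal variables of
variance $1/n$.
\end{defn}

The parameters in \cite{Hay} are those with $d\ge n$ and $D$ positive definite.

\subsection{Fluctuation of random matrices}
Asymptotic normality of $\Tr(W_\theta^\ell)$ was studied for $D=I$ by Jonsson
\cite{Jon}, with the method of moments; Anderson and Zeitouni \cite{AZ}
developed that method for far more general matrices. Exact moment formulas for
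real compound Wishart matrices appear in Bryc \cite{Bry} and Redelmeier
\cite{Red1,Red2}. Redelmeier also proves a central limit theorem when the
normalized traces of the powers of $D$ converge. Hasegawa, Sakuma and Yoshida
\cite{HSY} based a test for moving average models on such fluctuations.

Analytic methods treat more general test functions. The theorems of Bai and
Silverstein \cite{BS} and of Najim and Yao \cite{NY} assume that $\|D\|$ is
bounded and that $d$ is comparable to $n$. Liu, Hu, Bai and Song \cite{LHBS}
allow finitely many diverging eigenvalues. Yin \cite{Yin} allows any ratio
$d/n$, provided that the spectral distribution of $D/\|D\|$ has a limit that is
not concentrated at zero. Chatterjee's second order Poincar\'e inequality
\cite{Cha} gives normal approximation around the exact mean and variance. To
deduce Theorem~\ref{thm_hayase} below from it, one would still need norm
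estimates, a lower bound for the variance, and a comparison with the
deterministic equivalents.

\subsection{Free deterministic equivalents}
The free deterministic equivalent (FDE) of Speicher and Vargas \cite{SV} avoids
limits of $D$ by enlarging a single model. It leads to the following statistic.

\begin{defn}[\cite{Hay}]\label{def_fde}
For $\theta=(d/n,D)$ and $a\in\N$, let $\theta^a:=(d/n,D\otimes I_a)$, a
parameter with $an$ columns. Fix $\ell\in\N$. Define $\alpha_\ell$,
$\beta_\ell$ and $\Var^\Box_\ell(\theta)$ by the expansions
\[
\E[\Tr(W_{\theta^a}^\ell)]=an\alpha_\ell+\beta_\ell+o(1),\qquad
\mathbb V[\Tr(W_{\theta^a}^\ell)]=\Var^\Box_\ell(\theta)+o(1)
\]
as $a\to\infty$, and put $\mu^\Box_\ell(\theta):=n\alpha_\ell+\beta_\ell$. The
\emph{FDE Z-score} of order $\ell$ is
\[
\mc Z^\Box_\ell(\theta\mid\theta):=
\frac{\Tr(W_\theta^\ell)-\mu^\Box_\ell(\theta)}{\sqrt{\Var^\Box_\ell(\theta)}}.
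\]
\end{defn}

Section 3 shows that the expansions exist and that $\Var^\Box_\ell(\theta)>0$.
The centering $n\alpha_\ell+\beta_\ell$ is the one given in
\cite[Lemma~3.1]{Hay} and used in the proofs and simulations there. The term
$\beta_\ell$ cannot be omitted; see Remark~\ref{rmk_center}.

\begin{thm}[{\cite[Theorem~1.3]{Hay}}]\label{thm_hayase}
Fix $\ell\in\N$. Let $\theta_n=(d_n/n,D_n)$, where $d_n\ge n$ and $D_n$ is
positive definite, and suppose that
\begin{equation}\label{eq_growth}
R(D_n):=\frac{\|D_n\|}{\sqrt{\tr(D_n^2)}}=o(n^{1/(3\ell)}),
\end{equation}
with $\tr$ the normalized trace. Then $\mc Z^\Box_\ell(\theta_n\mid\theta_n)$
converges in law to $\Normal(0,1)$.
\end{thm}

\subsection{Our method}
We prove the following statement, which contains Theorem~\ref{thm_hayase}. Here
$\kappa_r$ is the $r$-th classical cumulant.

\begin{thm}\label{thm_main}
Fix $\ell\in\N$ and put $c_r:=(2r\ell-1)!!$. For every parameter $\theta$ with
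$n$ columns, $\mc Z:=\mc Z^\Box_\ell(\theta\mid\theta)$ satisfies
\begin{equation}\label{eq_main}
|\kappa_1[\mc Z]|\le\frac{c_1}{n},\qquad
|\kappa_2[\mc Z]-1|\le\frac{c_2}{n},\qquad
|\kappa_r[\mc Z]|\le\frac{c_r}{n^{r/2-1}}\quad(r\ge3).
\end{equation}
Consequently, $\mc Z^\Box_\ell(\theta_n\mid\theta_n)$ converges in law to
$\Normal(0,1)$ for every sequence of parameters $\theta_n$ with $n$ columns.
\end{thm}

The proof in \cite{Hay} is the only one of Theorem~\ref{thm_hayase} that we
know. It imports from \cite[Lemmas~3.13, 4.5 and 5.2]{Red2} a cumulant expansion
over premaps, which are signed permutations encoding possibly nonorientable
surfaces, and a bound on their Euler characteristic. It then estimates each term
by a power of $\|D\|$, which is the source of \eqref{eq_growth}.

We keep from \cite{Hay} the use of cumulants and the idea of bounding the
variance below by individual terms. We simplify the rest in two ways.
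\begin{enumerate}
\item Premaps and surfaces are not needed. We apply Wick's formula directly, and
obtain the one combinatorial bound we need by deleting $r-1$ edges from a
connected graph. The resulting Lemmas~\ref{lem_wick} and \ref{lem_count} are
known in substance \cite{Bry,Red1,Red2}. The deletion argument is a form of the
classical spanning tree proof of Euler's formula, and is close to
\cite[Lemma~4.10]{AZ}.
\item Norms are not needed. After scaling $D$, every term of the $r$-th cumulant
is bounded by a single power sum of the eigenvalues of $D$, with exponent between
$r$ and $r\ell$. The variance controls both extreme exponents. This comparison
(Proposition~\ref{prop_var} and Lemma~\ref{lem_key}) is the new step, and it
treats all $d$ and $D$ at once.
\end{enumerate}

\subsection*{Organization}
Section 2 derives the cumulant expansion, and Section 3 proves
Theorem~\ref{thm_main}. Section 4 draws the consequence for 2D ARMA models, and
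Section 5 concludes.

\section{Preliminary}

\subsection{Basic notations}
Fix $\ell\in\N$ and a parameter $\theta=(d/n,D)$. Let $t_1,\dots,t_d\ge0$ be the
eigenvalues of $D$, and put
\[
T:=\Tr(W_\theta^\ell),\qquad x_k:=\frac1n\Tr(D^k)=\frac1n\sum_{i=1}^d t_i^k>0.
\]
Note that we divide by $n$, not by $d$. Graphs may have multiple edges. In
particular, a cycle of length two consists of two parallel edges.

\subsection{Cumulants}
We use three standard facts.
\begin{enumerate}
\item \emph{Wick's formula} \cite{Iss}. For centered jointly normal variables,
$\E[X_1\cdots X_{2m}]=\sum_\pi\prod_{\{e,f\}\in\pi}\E[X_eX_f]$, where $\pi$ runs
over the $(2m-1)!!$ pairings of $\{1,\dots,2m\}$.
\item The cumulants of $X$ are uniquely determined by the relations
$\E[X^r]=\sum_\rho\prod_{V\in\rho}\kappa_{|V|}[X]$ for $r\in\N$, where $\rho$
runs over the partitions of $\{1,\dots,r\}$. The cumulant $\kappa_r$ is
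homogeneous of degree $r$, and for $r\ge2$ it is invariant under translation.
\item \emph{The method of moments} \cite[Section~30]{Bil}. If every moment of
$X_n$ converges to the corresponding moment of $\Normal(0,1)$, then $X_n$
converges in law to $\Normal(0,1)$. By (2), it suffices that
$\kappa_2[X_n]\to1$ and that all other cumulants tend to $0$.
\end{enumerate}

\subsection{Real compound Wishart random matrices}

\begin{defn}
Let $C_1,\dots,C_r$ be disjoint cycles of length $2\ell$, with vertices colored
alternately black and white. For a pairing $\pi$ of their $2r\ell$ edges, let
$G_\pi$ be the graph obtained by identifying the two edges of each pair, black
end with black end and white end with white end. It has $r\ell$ edges. Let
$b=b(\pi)\ge1$ and $w=w(\pi)\ge1$ be its numbers of black and white vertices.
Put
\[
x_\pi:=x_{k_1}\cdots x_{k_b},
\]
where $k_u$ is the number of black vertices of the cycles that merge into the
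$u$-th black vertex of $G_\pi$. Thus $k_1+\dots+k_b=r\ell$. We write $\mc C_r$
for the set of pairings for which $G_\pi$ is connected, so $|\mc C_r|\le c_r$.
\end{defn}

\begin{lem}\label{lem_wick}
For every $r\in\N$ we have
$\kappa_r[T]=\sum_{\pi\in\mc C_r}n^{b(\pi)+w(\pi)-r\ell}\,x_\pi$.
\end{lem}

\begin{proof}
The law of $Z$ is invariant under multiplication on the left by orthogonal
matrices, so we may take $D=\mathrm{diag}(t_1,\dots,t_d)$. Then
\[
T=\sum_{i_1,\dots,i_\ell=1}^d\ \sum_{j_1,\dots,j_\ell=1}^n\
\prod_{s=1}^\ell Z_{i_sj_s}\,t_{i_s}\,Z_{i_sj_{s+1}},\qquad j_{\ell+1}:=j_1.
\]
Hence $T^r$ is a sum over all labelings of the black vertices of
$C_1,\dots,C_r$ by indices $i\le d$ and of the white vertices by indices
$j\le n$. A black vertex carries the factor $t_i$, and an edge carries the factor
$Z_{ij}$.

In Wick's formula for the product of the edge factors, a pairing $\pi$
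contributes $n^{-r\ell}$ if the labeling comes from a labeling of $G_\pi$, and
$0$ otherwise. When we sum over the labelings of $G_\pi$, each white vertex gives
$n$ and the $u$-th black vertex gives $nx_{k_u}$. Therefore
\[
\E[T^r]=\sum_{\text{all pairings }\pi}n^{b(\pi)+w(\pi)-r\ell}\,x_\pi.
\]
To choose $\pi$ is to choose a partition of the $r$ cycles, given by the
components of $G_\pi$, and a connected pairing on each block. The summand is the
product of the corresponding summands for the blocks. So the sums over
$\mc C_r$ satisfy the relations that determine the cumulants.
\end{proof}

\begin{lem}\label{lem_count}
For every $\pi\in\mc C_r$ we have $g(\pi):=r\ell+2-r-b(\pi)-w(\pi)\ge0$.
\end{lem}

\begin{proof}
As $G_\pi$ is connected, we can number the cycles so that, for each $s\ge2$,
some edge $e_s$ of $C_s$ is paired with an edge of $C_1\cup\dots\cup C_{s-1}$.
Delete the images of $e_2,\dots,e_r$ from $G_\pi$, in this order. The pairs
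containing $e_2,\dots,e_s$ involve no edge of $C_s$ other than $e_s$. So just
after $e_s$ is deleted, its ends are still joined by the image of the path
$C_s-e_s$. The graph thus stays connected. In the end it has $r\ell-r+1$ edges,
and hence at most $r\ell-r+2$ vertices.
\end{proof}

In this notation Lemma~\ref{lem_wick} reads
\begin{equation}\label{eq_cum}
\kappa_r[T]=\sum_{\pi\in\mc C_r}n^{2-r-g(\pi)}\,x_\pi,
\end{equation}
and all terms of the sum are positive.

\section{Free deterministic equivalent Z-score}

We first read off the FDE mean and variance.

\begin{lem}\label{lem_fde}
The expansions in Definition~\ref{def_fde} exist, and
\[
\mu^\Box_\ell(\theta)=\sum_{\pi\in\mc C_1,\ g(\pi)\le1}n^{1-g(\pi)}x_\pi,\qquad
\Var^\Box_\ell(\theta)=\sum_{\pi\in\mc C_2,\ g(\pi)=0}x_\pi.
\]
\end{lem}

\begin{proof}
Passing from $\theta$ to $\theta^a$ replaces $n$ by $an$ and changes no $x_k$.
Let $a\to\infty$ in \eqref{eq_cum} for $r=1,2$, and recall that $g(\pi)$ is a
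nonnegative integer.
\end{proof}

From now on we write $\sigma^2:=\Var^\Box_\ell(\theta)$, with $\sigma\ge0$.

\begin{prop}\label{prop_var}
We have $\sigma^2\ge\max(x_1^{2\ell-2}x_2,\ x_{2\ell})>0$.
\end{prop}

\begin{proof}
Choose one black vertex on $C_1$ and one on $C_2$. Pair the two edges at the
first with the two edges at the second. At every other black vertex, pair its two
edges with each other. This defines some $\pi\in\mc C_2$, and the two chosen
vertices are the only black vertices that merge. So $b=2\ell-1$ and
$x_\pi=x_1^{2\ell-2}x_2$. Since $b+w\le2\ell$ by Lemma~\ref{lem_count}, we get
$w=1$ and $g(\pi)=0$.

The same construction with the colors exchanged gives $w=2\ell-1$, $b=1$ and
$g(\pi)=0$, and then $x_\pi=x_{2\ell}$. Both values are therefore terms of the
sum for $\sigma^2$ in Lemma~\ref{lem_fde}.
\end{proof}

These two terms control all the others.

\begin{lem}\label{lem_key}
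Assume that $x_1=1$, and let $\pi\in\mc C_r$.
\begin{enumerate}
\item If $r\ge2$, then $x_\pi\le n^{r/2-1}\sigma^r$.
\item If $r=1$ and $g(\pi)\ge1$, then $x_\pi\le\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j,k\ge1$ we have Chebyshev's sum inequality
\[
x_1x_{j+k-1}-x_jx_k=\frac1{2n^2}\sum_{h,i=1}^d
t_ht_i\,(t_h^{j-1}-t_i^{j-1})(t_h^{k-1}-t_i^{k-1})\ge0,
\]
that is, $x_jx_k\le x_{j+k-1}$. Applying it $b-1$ times gives
\[
x_\pi\le x_q,\qquad q:=r\ell+1-b=r+g(\pi)+w-1.
\]
As $b,w\ge1$, we have $r+g(\pi)\le q\le r\ell$. We also use that $k\mapsto x_k$
is convex, being a sum of exponentials, and that $x_2,x_{2\ell}\le\sigma^2$ by
Proposition~\ref{prop_var}.

(1) By convexity, $x_q\le\max(x_r,x_{r\ell})$. For $k\in\{1,\ell\}$, since
$r/2\ge1$,
\[
nx_{rk}=\sum_i(t_i^{2k})^{r/2}\le\Big(\sum_it_i^{2k}\Big)^{r/2}
=(nx_{2k})^{r/2}\le n^{r/2}\sigma^r.
\]

(2) Here $2\le q\le\ell$, so
$x_q^2\le x_{2q-1}\le\max(x_2,x_{2\ell})\le\sigma^2$.
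\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Multiplying $D$ by $c>0$ multiplies each of $T$, $\mu^\Box_\ell(\theta)$ and
$\sigma$ by $c^\ell$, and leaves $\mc Z$ unchanged. So we may assume that
$x_1=1$. By \eqref{eq_cum}, Lemma~\ref{lem_fde} and Lemma~\ref{lem_key},
\begin{align*}
0\le\kappa_1[\mc Z]
&=\sum_{\pi\in\mc C_1,\ g(\pi)\ge2}n^{1-g(\pi)}\frac{x_\pi}{\sigma}
\le\frac{c_1}{n},\\
0\le\kappa_2[\mc Z]-1
&=\sum_{\pi\in\mc C_2,\ g(\pi)\ge1}n^{-g(\pi)}\frac{x_\pi}{\sigma^2}
\le\frac{c_2}{n},\\
0\le\kappa_r[\mc Z]
&=\sum_{\pi\in\mc C_r}n^{2-r-g(\pi)}\frac{x_\pi}{\sigma^r}
\le\frac{c_r}{n^{r/2-1}}\qquad(r\ge3).
\end{align*}
This is \eqref{eq_main}. The constants depend only on $r$ and $\ell$, so the
method of moments gives the convergence in law along every sequence $\theta_n$.
\end{proof}

\begin{rmk}[The centering]\label{rmk_center}
Definition~1.2 of \cite{Hay} writes the FDE mean as
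$\lim_{a\to\infty}a^{-1}\E[\Tr(W_{\theta^a}^\ell)]$. Taken literally, this is
$n\alpha_\ell$, whereas Lemma~3.1 there assigns it the value
$n\alpha_\ell+\beta_\ell$. The two resulting Z-scores differ by the deterministic
number $\beta_\ell/\sigma$. By Theorem~\ref{thm_main}, the score centered at
$n\alpha_\ell$ therefore tends to $\Normal(0,1)$ exactly when
$\beta_\ell/\sigma\to0$.

This can fail under \eqref{eq_growth}. For $\ell=2$, the three pairings of a
$4$-cycle give $\E[T]=n(x_1^2+x_2)+x_2$. If $D=I_n$, then every $x_k$ equals $1$,
so $\beta_2=1$ and $\sigma$ does not depend on $n$. Thus
Theorem~\ref{thm_hayase} has to be read with the centering
$n\alpha_\ell+\beta_\ell$.
\end{rmk}

\begin{rmk}[Unbounded $d/n$]
Put $\lambda=d/n$. The estimates in the proof of \cite[Lemma~3.5]{Hay} amount to
$x_\pi\le(\lambda\|D\|)^{r\ell}$ and $\sigma^2\ge(\lambda\,\tr(D^2))^\ell$. They
give $x_\pi/\sigma^r\le\lambda^{r\ell/2}R(D)^{r\ell}$. As printed, that argument
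therefore needs some control of $\lambda$, which Theorem~\ref{thm_hayase} does
not assume. The proof above covers arbitrary $\lambda$.
\end{rmk}

\begin{rmk}[Sharpness]
For $r\ge3$, the power of $n$ in \eqref{eq_main} cannot be improved uniformly in
$\theta$. If $d=\ell=1$, then $\mc Z$ is a standardized $\chi^2_n$ variable, and
$\kappa_r[\mc Z]=2^{r/2-1}(r-1)!\,n^{1-r/2}$.
\end{rmk}

\section{Application to 2D ARMA model}

In \cite[Section~4]{Hay}, Theorem~\ref{thm_hayase} is applied to two dimensional
moving average fields. Condition \eqref{eq_growth} is checked there through norm
estimates for Toeplitz matrices, and ARMA fields are truncated to moving
averages. Theorem~\ref{thm_main} makes both steps unnecessary.

\begin{thm}
Fix $\ell\in\N$. For each $N$, consider a centered Gaussian field on a finite set
$\Lambda_N\subset\Z^2$, with covariance matrix $\Sigma_N\ne0$. Let $X_N$ be the
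matrix whose columns are $N$ independent samples of the field, and let
$\theta_N=(|\Lambda_N|/N,\Sigma_N)$. Then, as $N\to\infty$,
\[
\frac{\Tr[(X_N^TX_N/N)^\ell]-\mu^\Box_\ell(\theta_N)}
{\sqrt{\Var^\Box_\ell(\theta_N)}}
\]
converges in law to $\Normal(0,1)$.
\end{thm}

\begin{proof}
The matrix $X_N/\sqrt N$ has the law of $\Sigma_N^{1/2}Z$, so $X_N^TX_N/N$ has
the law of $W_{\theta_N}$. Apply Theorem~\ref{thm_main}.
\end{proof}

This covers every nonzero centered Gaussian 2D ARMA field, even if its window and
its kernels change with $N$. A moving average with convolution matrix $B$ has
$\Sigma_N=BB^T$. Since $\Tr[(BB^T)^k]=\Tr[(B^TB)^k]$, Lemma~\ref{lem_fde} shows
that the statistic is the same as the one built from $D=B^TB$ in \cite{Hay}.

\section{Conclusion}

Asymptotic normality of the FDE Z-score follows from Wick's formula, a count of
edges, and a comparison of power sums. The cumulant bounds obtained in this way
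depend on the parameter only through the number of columns. The null distribution
of the goodness of fit test of \cite{Hay} is thus asymptotically normal whenever
the batch size tends to infinity, whatever the dimension and the covariance of
the Gaussian data.

\end{document}
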